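# Exact Scaling Laws from Sparse Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting test loss of the sparse random-feature model of Sous and Winer, in which input coordinate $j$ is active with probability $j^{-\alpha_1-1}$. Their two-exponent law gives the order of the loss. We prove an exact formula for all admissible exponents and every limiting ratio of model size to data scale, with ridge regularization included in the crossover regime. The curve is given by compound Poisson integrals when $\alpha_1>0$ and by the dense Gaussian formula when $\alpha_1<0$. On the Zipf line $\alpha_1=0$ it is governed by a distributional fixed point, with no logarithmic correction. The formula proves the scaling collapse previously observed in simulations and shows that the two-exponent law fails at exactly one ratio, the double-descent peak. It also gives the amplitudes on the two sides of that peak, which can differ, and the prefactor of the compute-optimal frontier.

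## 1 Introduction

The test loss of a large model often decays as a power of its size $N$ and of the number $D$ of training examples [1, 2]. The exponents of such a law say how a budget should be divided, up to constant factors. Predicting the loss at the resulting allocation requires the whole curve joining the model-limited and data-limited regimes.

For dense Gaussian inputs and a random linear embedding, this curve was computed by Maloney, Roberts and Sully [3]. Sous and Winer [4] replaced the inputs by rarely activated coordinates and found different exponents for $N$ and $D$. They also observed numerically that the rescaled losses fall on one curve, which they did not compute. Gaussian methods do not apply, because the coordinates that dominate the loss occur only a bounded number of times in the training set. In this work we compute the curve and prove convergence to it.

We make four contributions.

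- We obtain the exact asymptotic loss throughout the phase diagram of [4] (Theorem 3.1). The active entries may follow any symmetric law with finite variance and no atom at zero.
- We identify three classes of learning curve. The class on the line $\alpha_1=0$ is invisible at the level of exponents (Corollary 3.2).
- We prove that the peak is a pole of order one and compute its two amplitudes (Proposition 4.1).
- We derive the exact Bayes risk, with and without label noise, and the compute-optimal prefactor (Corollary 3.4 and Proposition 5.1).

**Related Work.** The closest work is [4], reviewed in Section 3.2. Rigorous formulas for random projections and random features with concentrated inputs appear in [5, 6]. Unseen features as a source of power laws go back to occupancy theory [7] and to Hutter's memorization model [8]. Enoch and Dohmatob [9] study a random embedding of one-hot Zipf tokens. Their empirical covariance is diagonal, their regret concerns the training objective, and their explicit laws assume that every token is seen many times.

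Our proof uses two established ideas. First, sketching acts like a ridge penalty with inflated variance [10, 11]. We need a dimension-free version, in the spirit of [12], and derive it by Gaussian comparison [13], as was done for interpolators in [14, 15]. We claim no novelty for that formula. Second, resolvents of sparse matrices obey cavity equations [16–18]. The new work lies in solving the power-law design, whose coordinate frequencies range over all scales, and in reaching the ridgeless limit with vanishing relative error.

## 2 Statement of Problem

### 2.1 Sparse Data and Random Features

Fix $\alpha_1\ge-1$ and $\alpha_2$ with $\alpha_1+\alpha_2+1>0$, and write

$$\alpha=\alpha_1+\alpha_2+1,\qquad a=\alpha+1,\qquad b=\alpha_1+1 .$$

An input $x\in\mathbb R^M$ has independent coordinates. Coordinate $j$ equals $s_j\zeta_j$ with probability $p_j=j^{-b}$ and is zero otherwise, where $s_j^2=j^{b-a}$. The $\zeta_j$ are independent copies of a symmetric variable $\zeta$ with $\mathbb E\zeta^2=1$ and $\mathbb P(\zeta=0)=0$. The model of [4] is the case $\zeta=\pm1$. The covariance is $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_j=j^{-a}$.

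The columns of $X\in\mathbb R^{M\times D}$ are independent inputs. The teacher is $w\sim\mathcal N(0,I_M)$, and the embedding $u\in\mathbb R^{N\times M}$ has independent $\mathcal N(0,1/N)$ entries. These three objects are independent. The readout and its loss are

$$\theta=\arg\min_{\theta'}\ \|X^\top(w-u^\top\theta')\|^2+\gamma\|\theta'\|^2,\qquad \ell=\|\Sigma^{1/2}(w-u^\top\theta)\|^2 .$$

For $\gamma=0$ we take the minimizer of least norm. Then $\ell$ is the quantity called $\ell_{\rm Bayes}$ in [4].

### 2.2 Main Goals

Define the data scale

$$L=D^{1/\max\{1,b\}} .$$

We seek the limit of the rescaled loss when

$$N,D\to\infty,\qquad M/\min\{N,L\}\to\infty,\qquad L/N\to\xi\in[0,\infty]. \tag{1}$$

The last condition always holds along a subsequence. We write $\simeq$ when a ratio tends to $1$ in probability. The proofs are in the appendices.

## 3 Exact Asymptotics of Sparse Random Features

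### 3.1 Loss from Partially Resolved Features

Put

$$c_a=\int_0^\infty\frac{dt}{1+t^a}=\frac{\pi/a}{\sin(\pi/a)} .$$

For $k,t>0$ we define a variable $Y_t=Y_t(k)$. It describes how well the data determine coordinate $j\approx tL$ at effective regularization $k$. Below, $\Pi_t$ is Poisson with mean $t^{-b}$, and all random ingredients are independent.

**Poisson class ($\alpha_1>0$).** Set

$$Y_t=\frac{t^{b-a}}{k}\sum_{i\le\Pi_t}\zeta_i^2 .$$

**Gaussian class ($\alpha_1<0$).** Set $Y_t=t^{-a}\bar\omega/k$, where $\bar\omega\in(0,1)$ is the unique root of

$$1-\bar\omega=c_a(\bar\omega/k)^{1/a}. \tag{2}$$

**Zipf class ($\alpha_1=0$).** Let $\mathcal P$ be a Poisson process of intensity $dt/t$ on $(0,\infty)$. Let the $\omega_i$ be copies of a variable $\omega\in(0,1]$ satisfying

$$Y_t=\frac{t^{-\alpha}}{k}\sum_{i\le\Pi_t}\zeta_i^2\omega_i,\qquad 
\omega\overset{d}{=}\frac1{1+Z},\qquad Z=\sum_{t\in\mathcal P}\frac{\zeta_t^2}{kt^{\alpha}(1+Y_t)} . \tag{3}$$

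Here each point of $\mathcal P$ carries its own independent $\zeta_t$ and $Y_t$. Appendix B shows that exactly one law on $(0,1]$ solves (3), and that iteration from $\omega=1$ converges to it.

In each class, define

$$d(k)=\int_0^\infty\mathbb E\frac{Y_t}{1+Y_t}\,dt,\qquad f(k)=\int_0^\infty t^{-a}\,\mathbb E\frac1{1+Y_t}\,dt,$$

$$d_2=d+kd',\qquad f_2=f-kf' . \tag{4}$$

Thus $d$ counts resolved coordinates and $f$ measures unresolved variance. Appendix B shows that these functions are analytic for $k>0$ and that $d'<0$. They extend continuously to $0$, with $d_2(0)=d(0)$ and $f_2(0)=f(0)$. Set $\xi_c=1/d(0)$. The values at zero are as follows.

| Class | $d(0)$ | $f(0)$ |
|---|---|---|
| $\alpha_1>0$ | $\Gamma(1-1/b)$ | $\Gamma(\alpha/b)/b$ |
| $\alpha_1=0$ | $1$ | finite and strictly greater than $\Gamma(\alpha)$ |
| $\alpha_1<0$ | $1$ | $c_a^a$ |

### 3.2 Prior Results: The Two-Exponent Law

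The main result of [4] (Theorem 3.3, combined with Proposition 3.1) is the law

$$\ell\asymp N^{-\alpha}+L^{-\alpha} \tag{5}$$

for $\alpha_1>0$. The same order is argued there for $\alpha_1\le0$.

For $N\gg D$, the appendix of [4] also obtains the constant $\Gamma(\alpha/b)/b$. It replaces $u^\top u$ by the identity, equates the loss with the variance of the unseen coordinates, and estimates the effect of co-activations by counting. The location $\xi_c$ of the peak is predicted there and supported by simulations. No formula is given for $0<\xi<\infty$.

### 3.3 The Exact Scaling Law

**Theorem 3.1 (Exact Loss).** Assume (1). The following limits hold in probability.

(i) Let $\xi<\infty$ and $\gamma=gDL^{-a}$, where $g\ge0$ is fixed and $(\xi,g)\ne(\xi_c,0)$. Let $k_*$ be the largest nonnegative solution of $k(1-\xi d(k))=g$. Then

$$\boxed{\;L^{\alpha}\ell\ \longrightarrow\ \frac{f_2(k_*)}{1-\xi\,d_2(k_*)}\in(0,\infty).\;} \tag{6}$$

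(ii) If $\xi=\xi_c$ and $\gamma=0$, then $L^\alpha\ell\to\infty$.

(iii) If $\xi=\infty$ and $\gamma=0$, then $N^\alpha\ell\to c_a^a$.

The same limits hold for the teacher average $\mathbb E_w\ell$. That average is unchanged if $w$ has any other law with $\mathbb Eww^\top=I$.

*Interpretation.* A narrow embedding imposes the effective penalty $k_*$. The numerator of (6) is the loss of unsketched ridge regression at that penalty. The denominator accounts for the fitted weights leaking through $u$ into unresolved coordinates.

**Corollary 3.2 (Ridgeless Formulas).** Assume (1) and $\gamma=0$.

(a) Let $\alpha_1>0$ and $K(D)=\Gamma(1-1/b)D^{1/b}$. If $\xi<\xi_c$, then

$$\ell\simeq\frac{N}{N-K(D)}\cdot\frac{\Gamma(\alpha/b)}{b}\,D^{-\alpha/b}.$$

If $\xi_c<\xi<\infty$ and $k$ solves $\xi d(k)=1$, then

$$\ell\simeq\frac{\int_0^\infty t^{-a}\,\mathbb E(1+Y_t)^{-2}\,dt}{\xi\int_0^\infty\mathbb E\,[Y_t(1+Y_t)^{-2}]\,dt}\;D^{-\alpha/b}.$$

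(b) Let $\alpha_1<0$ and $\xi\neq1$. Then the dense formula of [3] holds:

$$\ell\simeq\frac{c_a^a\,\min\{N,D\}^{-\alpha}}{1-\min\{N,D\}/\max\{N,D\}} .$$

(c) Let $\alpha_1=0$ and $\xi<1$. Then $\ell\simeq\frac N{N-D}f(0)D^{-\alpha}$, where $f(0)>\Gamma(\alpha)$.

On the Zipf line, the unseen variance $\Gamma(\alpha)D^{-\alpha}$ therefore underestimates the loss even at infinite width. The Gaussian formula also fails there, at least for all $\alpha\ge3$. Indeed, $c_a^a$ decreases in $a$, so in that range $c_a^a\le\pi^4/64<2\le\Gamma(\alpha)$.

**Corollary 3.3 (Range of the Two-Exponent Law).** Let $\gamma=0$ and assume the first two conditions in (1). The ratio of the two sides of (5) and its reciprocal are both bounded in probability if and only if $\xi_c$ is not a limit point of $L/N$.

**Corollary 3.4 (Bayes Risk).** Add independent $\mathcal N(0,\sigma^2)$ noise to the training labels, with $\sigma\ge0$ fixed. Let $\mathcal R$ be the least expected excess test loss, given $X$, among all predictors with access to the unsketched data. As $D\to\infty$ and $M/D\to\infty$,

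$$\mathcal R\simeq\begin{cases}f(0)\,L^{-\alpha}&\text{if }\sigma=0\text{ or }\alpha_2<-1,\\ f(\sigma^2)\,L^{-\alpha}&\text{if }\alpha_2=-1,\\ c_a\,(\sigma^2/D)^{\alpha/a}&\text{if }\sigma>0\text{ and }\alpha_2>-1.\end{cases}$$

Without noise, the ridgeless readout thus attains the Bayes risk exactly when $N/L\to\infty$. For $\alpha_1>0$ this allows $N$ to be much smaller than $D$. With noise, the sparse data exponent survives exactly when $\alpha_2\le-1$.

## 4 Scaling Collapse and the Double-Descent Peak

For $\gamma=0$ and $0<\xi<\infty$, Theorem 3.1 gives

$$N^\alpha\ell\to\mathcal S(\xi):=\xi^{-\alpha}\frac{f_2(k_*)}{1-\xi d_2(k_*)},$$

with $\mathcal S(\xi_c)=\infty$. This is the scaling function whose existence was proposed in [4].

**Proposition 4.1 (Amplitudes of the Peak).** Let $\alpha_1>0$ and $\zeta=\pm1$. Put $\mathcal A=\Gamma(1-1/b)^\alpha\,\Gamma(\alpha/b)/b$. Then

$$\Big|1-\frac{\xi}{\xi_c}\Big|\,\mathcal S(\xi)\longrightarrow\begin{cases}\mathcal A&\text{as }\xi\uparrow\xi_c,\\[2pt] \mathcal A\,\max\Big\{1,\dfrac{\alpha_2+1}{\alpha_1}\Big\}&\text{as }\xi\downarrow\xi_c .\end{cases}$$

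*Interpretation.* In the Gaussian class the two amplitudes are equal. With sparse inputs, coordinates seen only once can create many very small eigenvalues, and these raise the underparameterized side.

For the parameters $(\alpha_1,\alpha_2)=(1,0.3)$ simulated in [4], the pole is at $1/\sqrt\pi$ and the amplitude ratio is $1.3$. The two ends of the curve are approximately $0.467\,D^{-1.15}$ and $1.67\,N^{-2.3}$.

## 5 Compute-Optimal Scaling

We use the cost $C=ND\min\{N,D\}$ of [4], where the exponent $\alpha_C=\alpha/(b+2)$ was derived from (5).

**Proposition 5.1 (Exact Frontier).** Let $\alpha_1>0$ and $\gamma=0$. The minimum

$$\mathcal A_*=\min_{0<\xi<\infty}\xi^{\,b\alpha_C}\,\mathcal S(\xi)$$

is attained and positive. Along every sequence satisfying the first two conditions in (1), $\mathbb P(C^{\alpha_C}\ell<\mathcal A_*-\varepsilon)\to0$ for each $\varepsilon>0$. If $L/N$ tends to a minimizer, then $\ell\simeq\mathcal A_*C^{-\alpha_C}$.

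## 6 Conclusion

Two functions, $d$ and $f$, determine the leading-order loss of the sparse random-feature model. They have one form on each side of the Zipf line and a third form on it. Together they give the constants in the two-exponent law, the crossover between its terms, and the singularity at which it fails.

**Limitations.** We prove limits without rates, so the finite-size height of the peak remains open. The Zipf curve is specified by a convergent iteration rather than in closed form. Label noise is treated only for the Bayes predictor, and the embedding is linear and Gaussian. Convergence in probability cannot in general be replaced by convergence of the full expectation (Remark D.1).

## Appendix A. Population Objective

Let $A=XX^\top$, $R=\operatorname{rank}A$, and

$$T=I-Au^\top(uAu^\top+\gamma I)^+u .$$

Then $w-u^\top\theta=T^\top w$. The matrices $T\Sigma T^\top$ and $\Sigma^{1/2}T^\top T\Sigma^{1/2}$ have the same eigenvalues. Hence, given $(X,u)$,

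$$\ell\overset d=\|Tv\|^2,\qquad v\sim\mathcal N(0,\Sigma)\text{ independent of }(X,u). \tag{7}$$

For $\kappa>0$ put

$$V=\kappa(A+\kappa)^{-1},\qquad H=I-V,\qquad W=\kappa(X^\top X+\kappa)^{-1}.$$

At $\kappa=0$, let $V$ be the projection $V_0$ onto $\ker A$.

Write $x^i$ for column $i$ of $X$ and $r_j$ for row $j$. Let $V^{(i)}$ be $V$ computed without column $i$, and let $W^{[j]}$ be $W$ computed without row $j$. The Woodbury identity gives

$$V_{jj}=\frac1{1+r_j^\top W^{[j]}r_j/\kappa},\qquad W_{ii}=\frac1{1+x^{i\top}V^{(i)}x^i/\kappa},\qquad \operatorname{tr}H=\sum_i(1-W_{ii}). \tag{8}$$

## Appendix B. Asymptotics of the Sparse Data

Let $n\to\infty$ with $M/n\to\infty$, and suppose that either $n=L$ or $n=o(L)$. In the second case, define $d,f,d_2,f_2$ by (4) with $Y_t=t^{-a}/k$. This gives

$$d(k)=c_ak^{-1/a},\qquad f(k)=c_ak^{1-1/a}. \tag{9}$$

With $\kappa=kDn^{-a}$, set

$$\hat d(k)=\frac{\operatorname{tr}H}n,\quad\hat d_2(k)=\frac{\operatorname{tr}H^2}n,\quad\hat f(k)=n^\alpha\operatorname{tr}\Sigma V,\quad\hat f_2(k)=n^\alpha\operatorname{tr}\Sigma V^2 .$$

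**Proposition B.1.** These four functions converge in probability to $d,d_2,f,f_2$, uniformly on compact subsets of $(0,\infty)$. If $n=L$, the convergence is uniform on compact subsets of $[0,\infty)$.

We first prove three lemmas. In this appendix, $c$ and $C$ denote positive constants depending only on $a$, $k$ and the law of $\zeta$.

### B.1 Frequent and Rare Coordinates

**Lemma B.2.** For fixed $k>0$ and $n\ge4$,

$$\mathbb E(1-V_{jj})\le\min\{1,(j/n)^{-a}/k\},\qquad \mathbb EV_{jj}\le\mathbb EV^{(1)}_{jj}\le C\min\{1,(j/n)^a\}.$$

In particular, $\mathbb E\operatorname{tr}H\le Cn$, and for $0<\varepsilon<1$,

$$n^\alpha\sum_{j\le\varepsilon n}\lambda_j\,\mathbb EV^{(1)}_{jj}\le C\varepsilon. \tag{10}$$

*Proof.* By (8), $1-V_{jj}\le\|r_j\|^2/\kappa$, which gives the first bound. Also $V\preceq V^{(1)}\preceq I$, so for the second bound we may assume $j\le n/4$.

In the rest of this proof, $X$ and its rows omit the first sample. Then

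$$V^{(1)}_{jj}=\min_y\ \|e_j-Xy\|^2+\kappa\|y\|^2. \tag{11}$$

Let $Q$ project onto the orthogonal complement of $\{r_l:l\le n/4,\ l\ne j\}$. It is independent of $r_j$, and $\operatorname{tr}Q\ge D/2$ because $n\le D$.

Choose $\Lambda$ with $\mathbb P(\Lambda^{-1}\le|\zeta|\le\Lambda)\ge\frac12$. Put

$$\mathcal I=\{i:\Lambda^{-1}\le|r_{ji}|/s_j\le\Lambda\},\qquad q=\sum_{i\in\mathcal I}Q_{ii}.$$

Given $Q$, the variable $q$ is a sum of independent $[0,1]$-valued terms with total mean at least $Dp_j/4$. By Chernoff's bound, $q\ge Dp_j/8$ except with probability $e^{-Dp_j/32}$.

Now condition also on all magnitudes in $r_j$ and on the signs outside $\mathcal I$. As a function of the remaining signs, $\phi=\|Qr_j\|/s_j$ is convex and $\Lambda$-Lipschitz, and $\mathbb E\phi^2\ge q/\Lambda^2$. For such functions, Talagrand's convex concentration inequality [19] gives

$$\mathbb P\big(|\phi-(\mathbb E\phi^2)^{1/2}|\ge s\big)\le Ce^{-cs^2/\Lambda^2}.$$

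Therefore $\|Qr_j\|^2\ge cD\lambda_j$ except with probability $Ce^{-cDp_j}$.

On this event, take $y=Qr_j/\|Qr_j\|^2$ in (11). All coordinates $l\le n/4$ of $e_j-Xy$ vanish. The rows with $l>n/4$ are independent of $y$, so $\mathbb E[(r_l^\top y)^2\mid y]=\lambda_l\|y\|^2$. Hence

$$\mathbb EV^{(1)}_{jj}\le Ce^{-cDp_j}+\frac{\kappa+\sum_{l>n/4}\lambda_l}{cD\lambda_j}.$$

Since $n\le L$, we have $Dp_j\ge n/j$ and $\sum_{l>n/4}\lambda_l\le CDn^{-a}$. Both terms are therefore at most $C(j/n)^a$. ∎

**Lemma B.3.** Let $\Phi(V)=\sum_j\phi_j(V_{jj})$, where each $\phi_j$ is $1$-Lipschitz. Then

$$|\Phi(V)-\Phi(V^{(i)})|\le1,\qquad \operatorname{Var}\Phi(V)\le\mathbb E\operatorname{tr}H.$$

The same statements hold for $W$ and $W^{[j]}$.

*Proof.* With $x=x^i$,

$$V^{(i)}-V=\frac{V^{(i)}xx^\top V^{(i)}}{\kappa+x^\top V^{(i)}x}\succeq0 .$$

By (8) and $V^{(i)}\preceq I$, its trace is at most $1-W_{ii}$. Thus $|\Phi(V)-\Phi(V^{(i)})|\le1-W_{ii}\le 1$. The Efron–Stein inequality bounds the variance by $\sum_i\mathbb E(1-W_{ii})^2\le\mathbb E\operatorname{tr}H$. For $W$, exchange rows and columns. ∎

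### B.2 The Fixed Point on the Zipf Line

**Lemma B.4.** For each $k>0$, equation (3) has at most one solution on $(0,1]$. Any such solution is the limit of the iteration from $\omega=1$ and satisfies $d(k)=1-\mathbb E\omega$.

*Proof.* The map on laws on $[0,1]$ defined by (3) preserves stochastic order. Its iterates from the point mass at $1$ therefore decrease to a law $\mu^+$ that dominates every fixed point. Coupling the iterates by quantiles and applying monotone convergence shows that $\mu^+$ is itself a fixed point.

Let $\mu$ be a fixed point on $(0,1]$, so that $Z<\infty$ almost surely. Write $S_t=\sum_{i\le\Pi_t}\zeta_i^2\omega_i$. We use Mecke's formula: a Poisson process $\eta$ of intensity $\nu$ satisfies

$$\mathbb E\sum_{z\in\eta}F(z,\eta)=\int\mathbb EF(z,\eta+\delta_z)\,\nu(dz).$$

Apply it first to the marked process $\mathcal P$, and then to the summands of $S_t$. This gives

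$$1-\mathbb E\omega=\mathbb E\frac Z{1+Z}
=\int_0^\infty\mathbb E\frac{\zeta^2\omega}{kt^\alpha+S_t+\zeta^2\omega}\,\frac{dt}t
=\int_0^\infty\mathbb E\frac{S_t}{kt^\alpha+S_t}\,dt .$$

The last expression is $d(k)$.

Since $\mu^+$ dominates $\mu$, it is also carried by $(0,1]$ and satisfies the same identity. The left side is nonincreasing in the law, and the right side is nondecreasing. The two ordered laws thus have equal means, so they coincide. ∎

### B.3 Proof of Proposition B.1

**Step 1: one coordinate.** Fix $k>0$. Pass to a subsequence along which the common law of the $W_{ii}$ converges to some $\mu$ on $[0,1]$. With independent $\omega_i\sim\mu$, define

$$Y_t^\mu=\frac{t^{b-a}}k\sum_{i\le\Pi_t}\zeta_i^2\omega_i\quad\text{if }n^b=D,\qquad Y_t^\mu=\frac{t^{-a}}k\,\mathbb E\omega_1\quad\text{if }n^b=o(D).$$

These two cases exhaust our choices of $n$. We claim that for $j=\lceil tn\rceil$,

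$$V_{jj}\Rightarrow(1+Y^\mu_t)^{-1}. \tag{12}$$

Consider the quadratic form $r_j^\top W^{[j]}r_j/\kappa$ in (8). Its off-diagonal part has second moment at most $2\lambda_j^2D/\kappa^2=O(1/D)$. Given $W^{[j]}$, the Laplace transform of its diagonal part at $\vartheta>0$ is

$$\prod_{i\le D}\Big(1-\frac{\varphi_D(W^{[j]}_{ii})}D\Big),\qquad\varphi_D(\omega)=Dp_j\,\mathbb E\big[1-e^{-\vartheta s_j^2\zeta^2\omega/\kappa}\big].$$

The functions $\varphi_D$ vanish at $0$ and have Lipschitz constant at most $\vartheta D\lambda_j/\kappa=O(1)$. By dominated convergence they converge pointwise, and hence uniformly on $[0,1]$, to

$$\varphi(\omega)=t^{-b}\,\mathbb E\big[1-e^{-\vartheta t^{b-a}\zeta^2\omega/k}\big]\qquad\text{or}\qquad\varphi(\omega)=\vartheta t^{-a}\omega/k$$

in the two respective cases.

Lemma B.3 gives $D^{-1}\sum_i\varphi_D(W_{ii}^{[j]})\to\int\varphi\,d\mu$ in probability. The product therefore tends to $\exp(-\int\varphi\,d\mu)=\mathbb Ee^{-\vartheta Y_t^\mu}$, which proves (12).

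Lemma B.2 supplies integrable dominating functions, so

$$\mathbb E\hat d\to\int_0^\infty\mathbb E\frac{Y_t^\mu}{1+Y_t^\mu}\,dt,\qquad\mathbb E\hat f\to\int_0^\infty t^{-a}\,\mathbb E\frac1{1+Y_t^\mu}\,dt<\infty. \tag{13}$$

**Step 2: identification of the limit.** By (8), $1-\mathbb EW_{11}=(n/D)\,\mathbb E\hat d$.

If $n=o(D)$, this forces $\mu=\delta_1$. That covers the Poisson class and the case $n=o(L)$.

If $n=D$ and $b<1$, the identity and (13) show that the mean of $\mu$ solves (2).

It remains to treat $n=D$ and $b=1$, where $\kappa=kn^{-\alpha}$. Split $x^1=x'+x''$, with $x'$ retaining the coordinates in $(\varepsilon n,n/\varepsilon]$. By Lemma B.2,

$$\mathbb E\,x''^\top V^{(1)}x''/\kappa\le C(\varepsilon+\varepsilon^\alpha). \tag{14}$$

For fixed $\varepsilon$, the off-diagonal part of $x'^\top V^{(1)}x'/\kappa$ has second moment at most $2(\varepsilon n)^{-2a}(n/\varepsilon)/\kappa^2=O(1/n)$. The conditional Laplace transform of its diagonal part is

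$$\prod_{\varepsilon n<j\le n/\varepsilon}\Big(1-\frac{\psi(j/n,V^{(1)}_{jj})}n\Big),\qquad\psi(t,s)=\frac1t\,\mathbb E\big[1-e^{-\vartheta\zeta^2t^{-\alpha}s/k}\big].$$

On this range, $\psi$ is continuous, bounded and uniformly Lipschitz in $s$. By Lemma B.3 and (12), the product tends in probability to

$$\exp\Big(-\int_\varepsilon^{1/\varepsilon}\mathbb E\,\psi\big(t,(1+Y_t^\mu)^{-1}\big)\,dt\Big).$$

This is the Laplace transform of the sum $Z$ in (3), built from $\mu$ and restricted to $\varepsilon<t\le1/\varepsilon$. The unrestricted sum has finite mean by (13).

Let $\varepsilon\downarrow0$, using (14) and the triangle inequality for the norm $(x^\top V^{(1)}x)^{1/2}$. We obtain $x^{1\top}V^{(1)}x^1/\kappa\Rightarrow Z$. By (8), $\mu$ is carried by $(0,1]$ and solves (3). This proves existence for (3), and Lemma B.4 identifies $\mu$.

In every case $Y_t^\mu$ has the law of $Y_t$. Thus (12) and (13) hold along the full sequence.

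**Step 3: concentration and derivatives.** Lemmas B.2 and B.3 give $\operatorname{Var}\hat d=O(1/n)$. The terms of $\hat f$ with $j>\varepsilon n$ have a sum of variance $O(\varepsilon^{-2a}/n)$. The remaining terms have total mean $O(\varepsilon)$ by (10). Hence $\hat d(k)\to d(k)$ and $\hat f(k)\to f(k)$ in probability.

The functions $\mathbb E\hat d$ and $\mathbb E\hat f$ are holomorphic on $\operatorname{Re}k>0$. There they satisfy

$$|\mathbb E\hat d(k)|\le\mathbb E\hat d(\operatorname{Re}k),\qquad|\mathbb E\hat f(k)|\le\frac{|k|}{\operatorname{Re}k}\,\mathbb E\hat f(\operatorname{Re}k).$$

They are therefore locally uniformly bounded, and Vitali's theorem shows that $d$ and $f$ are analytic.

On $(0,\infty)$, $\hat d$ is convex and $\hat f$ is concave. Bounding their derivatives by difference quotients shows that the derivatives also converge in probability. The identities

$$\hat d_2=\hat d+k\hat d',\qquad\hat f_2=\hat f-k\hat f'$$

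give the other two limits. All four random functions are monotone and their limits are continuous, so the convergence is locally uniform.

Finally, $d$ is convex and positive, and $d(k)\le c_ak^{-1/a}$ by Jensen's inequality. It follows that $d'<0$.

**Step 4: the limit functions at zero.** Let $n=L$, and define $d(0)$ and $f(0)$ as monotone limits.

In the Poisson class, $\mathbb E(1+Y_t)^{-1}\downarrow e^{-t^{-b}}$ as $k\downarrow0$. Integration gives $d(0)=\Gamma(1-1/b)$ and $f(0)=\Gamma(\alpha/b)/b$.

In the Gaussian class, (2) and (4) give

$$d=1-\bar\omega,\qquad k=c_a^a\,d^{-a}(1-d),\qquad f=c_a^a\,d^{-\alpha}. \tag{15}$$

So $d(0)=1$ and $f(0)=c_a^a$.

In the Zipf class,

$$kZ\ge\sum_{t\in\mathcal P:\ \Pi_t=0}\zeta_t^2t^{-\alpha}.$$

The law of the right side does not depend on $k$. It is almost surely positive, because $\int_0^\infty e^{-1/t}\,dt/t=\infty$. Thus $\mathbb E\omega\to0$ as $k\downarrow0$, and $d(0)=1$ by Lemma B.4.

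In the same class, (12) shows that $\mathbb E(1+Y_t)^{-1}$ is nondecreasing in $k$. Its limit $m_0(t)$ at zero is at least $e^{-1/t}$. We have $\int(1-m_0)\,dt=1$, whereas $\int(1-e^{-1/t})\,dt=\infty$, so the inequality is strict on a set of positive measure. Therefore

$$f(0)=\int_0^\infty t^{-a}m_0(t)\,dt>\int_0^\infty t^{-a}e^{-1/t}\,dt=\Gamma(\alpha).$$

In all classes, convexity and concavity give

$$0\le-kd'(k)\le d(0)-d(k),\qquad0\le kf'(k)\le f(k)-f(0).$$

Hence $d_2(0+)=d(0)$ and $f_2(0+)=f(0)$.

**Step 5: convergence at zero.** We have $\hat d(0)=R/L\ge\hat d(k)$ for all $k>0$.

If $b\le1$, then $R/L\le1=d(0)$. If $b>1$, then $R$ is at most the number of nonzero rows of $X$. This number is a sum of independent indicators, with mean

$$\sum_{j\le M}\big(1-(1-j^{-b})^D\big)\sim L\int_0^\infty(1-e^{-t^{-b}})\,dt=L\,d(0).$$

Its variance is at most its mean. Letting $k\downarrow0$ in the lower bound gives $\hat d(0)\to d(0)$ in probability in both cases.

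Since $V-V_0\succeq0$, for $k\le1$ we have

$$0\le\hat f(k)-\hat f(0)\le n^\alpha\sum_{j\le\varepsilon n}\lambda_jV_{jj}\big|_{k=1}+\varepsilon^{-a}\big(\hat d(0)-\hat d(k)\big).$$

Let $n\to\infty$, then $k\downarrow0$, then $\varepsilon\downarrow0$, using (10). This gives $\hat f(0)\to f(0)$ in probability.

Finally, $\hat d_2(0)=\hat d(0)$ and $\hat f_2(0)=\hat f(0)$. Monotonicity again makes the convergence uniform on compact sets. ∎

## Appendix C. The Random Embedding

Here $A\succeq0$ is deterministic and $\gamma\ge0$. Let $\kappa$ be the largest nonnegative root of

$$\kappa\,(1-\operatorname{tr}H/N)=\gamma, \tag{16}$$

and put $\delta=1-\operatorname{tr}H^2/N$.

**Lemma C.1.** For $\eta,\delta_0\in(0,1)$ there is a constant $C(\eta,\delta_0)$ such that, whenever $\delta\ge\delta_0$, every $v\in\mathbb R^M$ satisfies

$$\mathbb P_u\Big(\big|\delta\|Tv\|^2-\|Vv\|^2\big|>\eta\|Vv\|^2\Big)\le\frac{C(\eta,\delta_0)}N .$$

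We use the following case of the convex Gaussian min-max theorem [13]. Let $h\in\mathbb R^M$ and $h'\in\mathbb R^N$ be independent standard Gaussian vectors. For a nonempty compact set $\mathcal K$, put

$$\Phi=\min_{z\in\mathcal K}\sqrt N\|uz\|,\qquad\phi=\min_{z\in\mathcal K}\big(\|h'\|\|z\|-h^\top z\big)_+.$$

Then $\mathbb P(\Phi<s)\le2\mathbb P(\phi\le s)$ for all $s$. If $\mathcal K$ is convex, also $\mathbb P(\Phi>s)\le2\mathbb P(\phi\ge s)$.

Write $\mathcal C=\{z:h^\top z\ge\|h'\|\|z\|\}$ and let $s\downarrow0$. We obtain

$$\begin{aligned}\mathbb P(\mathcal K\cap\ker u\ne\emptyset)&\le2\,\mathbb P(\mathcal K\cap\mathcal C\ne\emptyset),\\ \mathbb P(\mathcal K\cap\ker u=\emptyset)&\le2\,\mathbb P(\mathcal K\cap\mathcal C=\emptyset)\qquad(\mathcal K\text{ convex}).\end{aligned} \tag{17}$$

*Proof of Lemma C.1.*

**Case 1: $\gamma=0$ and $R>N$.** Here $\kappa>0$ and $\operatorname{tr}H=N$. We may assume $v\neq0$ and normalize $v_0=Vv$ to have norm one.

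Parametrize the affine space $v+\operatorname{ran}A$ by $z(y)=v_0+H^{1/2}y$, with $y\in\operatorname{ran}A$. Completing the square in an eigenbasis of $A$ gives

$$\kappa\,(v-z(y))^\top A^+(v-z(y))=v^\top Vv+J(y),\qquad J(y):=\|y\|^2-\|z(y)\|^2 .$$

By the least-norm formula, $Tv$ almost surely minimizes the left side over the points of this affine space that lie in $\ker u$. The function $J$ is strictly convex and coercive, since its quadratic part is $y^\top Vy$.

Put

$$\hat h=\frac{H^{1/2}h}{\|H^{1/2}h\|},\qquad\beta=\frac{\|H^{1/2}h\|}{\|h'\|},\qquad\chi=\frac{h^\top v_0}{\|h'\|}.$$

Then $z(y)\in\mathcal C$ exactly when $\|z(y)\|\le\beta\,\hat h^\top y+\chi$. Let $\mathcal E$ be the event that the four numbers

$$|\beta-1|,\qquad|\chi|,\qquad|v_0^\top H^{1/2}\hat h|,\qquad\big|\|H^{1/2}\hat h\|^2-(1-\delta)\big|$$

are all at most $\varepsilon$.

The variables $\|H^{1/2}h\|^2$, $\|h'\|^2$ and $\|Hh\|^2$ have means $N$, $N$ and $(1-\delta)N$, and variances at most $2N$. The centered variables $v_0^\top h$ and $v_0^\top Hh$ have variances at most $1$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)=O(1/(N\varepsilon^2))$. All implied constants in this case are absolute.

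On $\mathcal E$, for every real $r$,

$$\|z(r\hat h)\|^2=1+(1-\delta)r^2+O\big(\varepsilon(1+r^2)\big). \tag{18}$$

Fix a small $\tau>0$, and take $\varepsilon$ to be a small absolute multiple of $\tau\delta_0$. Define the deterministic compact sets

$$\mathcal K_1=\{z(y):J(y)\le2\tau\},\qquad\mathcal K_2=\{z\in\mathcal K_1:|\delta\|z\|^2-1|\ge\eta\}.$$

The first is convex.

*On $\mathcal E$, the cone $\mathcal C$ meets $\mathcal K_1$.* Take $r=\sqrt{(1+\tau)/\delta}$. By (18), $\|z(r\hat h)\|^2=r^2-\tau+O(\varepsilon/\delta_0)$. Also $\beta r+\chi>0$ and $(\beta r+\chi)^2=r^2+O(\varepsilon/\delta_0)$. Hence $z(r\hat h)\in\mathcal K_1\cap\mathcal C$.

*On $\mathcal E$, the cone $\mathcal C$ misses $\mathcal K_2$.* Let $z=z(y)\in\mathcal K_1\cap\mathcal C$, and write $y=r\hat h+y'$ with $y'\perp\hat h$. Then

$$r^2+\|y'\|^2-2\tau\le\|z\|^2\le(\beta r+\chi)^2\le r^2+O\big(\tau(1+r^2)\big).$$

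Thus both $\|y'\|^2$ and $|\|z\|^2-r^2|$ are $O(\tau(1+r^2))$.

We also have $\|z-z(r\hat h)\|\le\|y'\|$ and $\|z(r\hat h)\|\le1+|r|$. Comparison with (18) now yields

$$|\delta r^2-1|=O\big(\sqrt\tau\,(1+r^2)\big).$$

For $\tau$ small in terms of $\delta_0$, this forces $r^2\le3/\delta_0$, and then $|\delta\|z\|^2-1|=O(\sqrt\tau/\delta_0)$. Choose $\tau=\tau(\eta,\delta_0)$ so that this is less than $\eta$.

By (17), with probability at least $1-4\mathbb P(\mathcal E^c)$, the space $\ker u$ meets $\mathcal K_1$ and misses $\mathcal K_2$. The minimizer $Tv$ then lies in $\mathcal K_1\setminus\mathcal K_2$, as required.

**Case 2: $\gamma>0$.** For $m>N$, choose $\epsilon_m>0$ with $m\epsilon_m/(\epsilon_m+\kappa)=N\gamma/\kappa$. Replace $A,u,v$ by $A\oplus\epsilon_mI_m$, $[u,u']$ and $(v,0)$, where $u'$ has independent $\mathcal N(0,1/N)$ entries. Take zero ridge in this enlarged problem.

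The enlarged problem falls under Case 1, with the same $\kappa$ and the same $\|Vv\|$. Let $m\to\infty$ with $N$ fixed. Then $\delta_m\to\delta$, $m\epsilon_m\to N\gamma$, and $\epsilon_mu'u'^\top\to\gamma I$ almost surely. With $y_m=(uAu^\top+\epsilon_mu'u'^\top)^{-1}uv$,

$$T_m(v,0)=\big(v-Au^\top y_m,\ -\epsilon_mu'^\top y_m\big).$$

The first block tends to $Tv$, and the second has squared norm $O(\epsilon_m)$. Apply Case 1 with $\delta_0/2$. The exceptional event is defined by a strict inequality, so Fatou's lemma carries the bound to the limit.

**Case 3: $\gamma=0$ and $R\le N$.** Now $\kappa=0$ and $\delta=1-R/N\ge\delta_0$. For a positive ridge $\gamma'$, the root of (16) is at most $\gamma'/\delta_0$. As $\gamma'\downarrow0$, the corresponding $T$, $V$ and $\delta$ converge to their ridgeless values. Apply Case 2 and Fatou's lemma. ∎

## Appendix D. Proofs of the Main Results

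### Proof of Theorem 3.1

**Part (i).** Take $n=L$, and write the root of (16) as $\hat kDn^{-a}$. Then

$$\hat k=\inf\{k>0:\ g/k+(n/N)\hat d(k)<1\}.$$

The function $g/k+\xi d(k)$ is less than $1$ for $k>k_*$ and greater than $1$ for $0<k<k_*$. Proposition B.1 therefore gives, in probability,

$$\hat k\to k_*,\qquad\delta\to1-\xi d_2(k_*),\qquad\hat f_2(\hat k)\to f_2(k_*)\ge f(0)>0 .$$

The limit of $\delta$ is positive. If $k_*=0$, it equals $1-\xi/\xi_c$, and $\xi<\xi_c$. If $k_*>0$, it equals $g/k_*-\xi k_*d'(k_*)$, and $g$ and $\xi$ are not both zero.

Take $v$ as in (7). Lemma C.1, applied conditionally on $(X,v)$, gives $\delta\|Tv\|^2\simeq\|Vv\|^2$.

Given $X$, the variable $\|Vv\|^2$ has mean $n^{-\alpha}\hat f_2(\hat k)$ and standard deviation $\sqrt2\,\|V\Sigma V\|_F$. Moreover,

$$\|V\Sigma V\|_F\le\sum_{j\le\varepsilon n}\lambda_jV_{jj}+\Big(\sum_{j>\varepsilon n}\lambda_j^2\Big)^{1/2}.$$

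With probability tending to one, the first term is at most its value at $k=k_*+1$. That value has mean $O(\varepsilon n^{-\alpha})$ by (10). The second term is $O(n^{-\alpha-1/2})$ for fixed $\varepsilon$. Thus $n^\alpha\|Vv\|^2\to f_2(k_*)$, and (6) follows from (7).

**Part (iii).** Repeat the argument with $n=N=o(L)$, so that $n/N=1$ and (9) applies. The equation $d(k_*)=1$ gives $k_*=c_a^a$. Then $1-d_2(k_*)=1/a$ and $f_2(k_*)=c_a^a/a$, so the limit is $c_a^a$.

**Part (ii).** A Gaussian vector $z$ with any mean and covariance $\Omega\neq0$ satisfies

$$\mathbb Ee^{-s\|z\|^2}\le\det(I+2s\Omega)^{-1/2}\le(1+2s\operatorname{tr}\Omega)^{-1/2}.$$

Taking $s=1/(2\varepsilon\operatorname{tr}\Omega)$ gives

$$\mathbb P(\|z\|^2\le\varepsilon\operatorname{tr}\Omega)\le\sqrt{e\varepsilon}. \tag{19}$$

Let the columns of $U$ be an orthonormal basis of $\operatorname{ran}A$. Given $X$, the $R\times N$ matrix $G=U^\top u^\top$ has independent $\mathcal N(0,1/N)$ entries. We can write $\theta=\Theta U^\top w$, where $\Theta$ depends only on $(X,G)$.

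If $N\ge R$, then $\Theta=G^+$. If $N<R$, then $\Theta G=I$, so $\Theta GG^+=G^+$. In both cases $\|\Theta\|_F\ge\|G^+\|_F$.

Proposition B.1 gives $R/N\to1$. By the Marchenko–Pastur theorem, the squared singular values of $G$ have limiting density $(2\pi)^{-1}\sqrt{(4-x)/x}$ on $(0,4)$. The function $1/x$ has infinite integral against this density, so $\|G^+\|_F^2/N\to\infty$ in probability. By (19), $\|\theta\|^2/N\to\infty$ as well.

Given $(X,G,U^\top w)$, the residual $w-u^\top\theta$ is Gaussian with covariance $(1+\|\theta\|^2/N)V_0$. Applying (19) again, with probability at least $1-\sqrt{e\varepsilon}$,

$$L^\alpha\ell\ge\varepsilon\,(1+\|\theta\|^2/N)\,\hat f(0).$$

Since $\hat f(0)\to f(0)>0$, part (ii) follows.

**Teacher average.** In parts (i) and (iii), let $\Psi$ be the rescaled loss minus its limit. It is a polynomial of degree two in $w$, so Gaussian hypercontractivity gives $\|\Psi\|_{L^4(w)}\le3\|\Psi\|_{L^2(w)}$. The Paley–Zygmund inequality then gives

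$$\mathbb P_w\big(|\Psi|\ge\tfrac12\|\Psi\|_{L^2(w)}\big)\ge\tfrac1{144}.$$

Because $\Psi\to0$ in probability, so do $\|\Psi\|_{L^2(w)}$ and $\mathbb E_w\Psi$. In part (ii), use instead $\mathbb P_w(\ell\le2\mathbb E_w\ell)\ge\frac12$. Finally, $\mathbb E_w\ell=\operatorname{tr}T\Sigma T^\top$ whenever $\mathbb Eww^\top=I$. ∎

**Remark D.1.** Let $\zeta=\pm1$, $\gamma=0$, $N\le D$ and $N<M$. Every sign pattern with all entries active has positive probability, so $R=N$ has positive probability. On that event $\operatorname{tr}\Sigma V_0>0$, and the square Gaussian matrix $G$ has $\mathbb E\|G^{-1}\|_F^2=\infty$. The decomposition in part (ii) then gives $\mathbb E\ell=\infty$.

### Proofs of the Corollaries

**Corollary 3.2.** For $\xi<\xi_c$ we have $k_*=0$, and (6) equals $f(0)/(1-\xi/\xi_c)$. This gives the overparameterized formula in each class.

In the Poisson class, $Y_t$ is proportional to $1/k$. Differentiating under the integrals gives

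$$f_2=\int_0^\infty t^{-a}\,\mathbb E(1+Y_t)^{-2}\,dt,\qquad-kd'=\int_0^\infty\mathbb E[Y_t(1+Y_t)^{-2}]\,dt.$$

When $\xi d=1$, we have $1-\xi d_2=-\xi kd'$. This completes (a).

In the Gaussian class, put $m=a(1-d)+d$. Differentiating (15) gives $-kd'=d(1-d)/m$ and $f_2=f/m$. At $d=1/\xi$, the limit (6) is therefore $c_a^a\xi^\alpha/(1-1/\xi)$. Together with Theorem 3.1(iii), this completes (b). ∎

**Corollary 3.3.** Apply Theorem 3.1 along subsequences on which $L/N$ converges in $[0,\infty]$. ∎

**Corollary 3.4.** The posterior covariance of $w$ is $V$ at $\kappa=\sigma^2$, so $\mathcal R=\operatorname{tr}\Sigma V$.

If $\sigma=0$ or $a\le b$, apply Proposition B.1 with $n=L$ and $k=\sigma^2L^a/D$. This $k$ equals $\sigma^2$ when $a=b$ and otherwise tends to zero.

If $\sigma>0$ and $a>b$, take $n=D^{1/a}=o(L)$ and $k=\sigma^2$, and use (9). The three cases follow because $a-b=\alpha_2+1$. ∎

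### Proof of Proposition 4.1

The limit from below follows from $k_*=0$.

For the other side, put $\Delta(k)=d(0)-d(k)$. As $\xi\downarrow\xi_c$ we have $k_*\downarrow0$, and

$$\xi/\xi_c-1=\xi\Delta(k_*),\qquad1-\xi d_2(k_*)=\xi k_*\Delta'(k_*).$$

Let $\rho=(a-b)/(b-1)=(\alpha_2+1)/\alpha_1$. It suffices to show that $k\Delta'(k)/\Delta(k)\to1/\max\{1,\rho\}$.

We have

$$\Delta(k)=\int_0^\infty\mathbb E\Big[\frac k{k+t^{b-a}\Pi_t};\ \Pi_t\ge1\Big]dt .$$

Since $\mathbb E[\Pi_t^{-1};\Pi_t\ge1]\le2t^b$, the range $t\le t_0$ contributes $O(k)$ for each fixed $t_0$. The range $t>t_0$ contributes between $e^{-t_0^{-b}}\mathcal J(k)$ and $\mathcal J(k)$, where

$$\mathcal J(k)=\int_{t_0}^\infty\frac{k\,t^{-b}}{k+t^{b-a}}\,dt=\frac1{b-1}\int_0^{t_0^{1-b}}\frac k{k+s^\rho}\,ds .$$

There are three cases. In the last two we let $t_0\to\infty$ after $k\downarrow0$.

- If $\rho<1$, then $\Delta(k)=O(k)$. The increasing concave function $\Delta$ thus has a finite positive slope at zero.
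- If $\rho=1$, then $\Delta(k)\sim k\log(1/k)/(b-1)$.
- If $\rho>1$, then $\Delta(k)\sim c_\rho k^{1/\rho}/(b-1)$.

In all cases, $\Delta(sk)/\Delta(k)\to s^{1/\max\{1,\rho\}}$ for each $s>0$. By concavity, for $s_-<1<s_+$,

$$\frac{\Delta(s_+k)-\Delta(k)}{s_+-1}\le k\Delta'(k)\le\frac{\Delta(k)-\Delta(s_-k)}{1-s_-}.$$

Divide by $\Delta(k)$, let $k\downarrow0$, and then let $s_\pm\to1$. ∎

### Proof of Proposition 5.1

The function $\mathcal S$ is continuous with values in $(0,\infty]$. As $\xi\to0$, it is asymptotic to $f(0)\xi^{-\alpha}$. As $\xi\to\infty$, it tends to $c_a^a$. To see this, take any $\xi_m\to\infty$. Use Theorem 3.1(i) to choose increasingly large instances with $L/N\sim\xi_m$ and $N^\alpha\ell-\mathcal S(\xi_m)\to0$ in probability, and apply part (iii) to them.

Since $0<b\alpha_C<\alpha$, the function $\xi^{b\alpha_C}\mathcal S(\xi)$ diverges at both ends. It therefore attains a positive minimum.

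Now pass to a subsequence with $L/N\to\xi$.

- If $0<\xi<\infty$, then eventually $C=N^2L^b$. Hence $C^{\alpha_C}\ell\to\xi^{b\alpha_C}\mathcal S(\xi)$.
- If $\xi=0$, then $C/L^{b+2}\to\infty$. Theorem 3.1(i) gives $C^{\alpha_C}\ell\to\infty$.
- If $\xi=\infty$, then $C/N^{b+2}\to\infty$. Theorem 3.1(iii) gives $C^{\alpha_C}\ell\to\infty$.

Both assertions follow. ∎
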